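# Efficient Learning Algorithms for Well-Specified Second-Price Auctions with Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss that measures the revenue of a reserve price has no consistent convex surrogate, and minimizing it over linear functions is hard in the worst case. We ask whether the problem remains hard when the optimal reserve is itself a linear function of the features. For strongly regular bidders, we show that it does not. After a small change to the surrogate of Mohri and Muñoz Medina, every local minimum is close to the optimal reserve, and their DC algorithm converges globally. We then determine the limits of this result under the Learning with Errors assumption. For bidders who are only regular, no polynomial-time learner exists. With up to $N$ bidders and a log of the two highest bids, efficient learning takes $\epsilon^{-\Theta(N)}$ samples, although these two bids determine the revenue. Logging one random bid per auction removes the dependence on $N$.

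## 1. Introduction

A seller running second-price auctions usually knows something about each item before the bids arrive, and would like the reserve price to depend on this information. Mohri and Muñoz Medina (2016) formulated the task as a supervised learning problem in which an example consists of a feature vector and the two highest bids. They proved that no non-constant convex loss is a consistent surrogate for the revenue. They proposed instead a non-convex surrogate $L_\gamma$, together with a difference-of-convex (DC) algorithm that converges to a critical point.

Later work showed that the best linear reserve is hard to compute (Huchette et al., 2020; Liu et al., 2020; Huh and Kandasamy, 2025). The approximation scheme of Liu et al. takes time exponential in a power of $1/\epsilon$. Efficient methods have followed two routes. Some accept a revenue gap that does not vanish with the sample size (Muñoz Medina and Vassilvitskii, 2017; Shen et al., 2019; Biggs, 2022). For instance, Biggs guarantees a fraction $0.772$ of the optimum under a monotone hazard rate. Others assume that values are a linear function plus noise whose law does not depend on the features (see, e.g., Golrezaei et al., 2019).

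These results leave out the case in which a consistent surrogate is most useful, the one where the hypothesis set contains the Bayes-optimal predictor. The hardness results just cited use adversarial bids, and they concern algorithms that must return a linear function. We therefore ask:

*If the optimal reserve is a linear function of the features, while the bid distribution may otherwise depend on them arbitrarily, can the reserve be learned in polynomial time?*

The closest work we know is that of Croissant et al. (2020), for one bidder and no features. They observe that the expected revenue of a regular bidder is pseudo-concave and run gradient ascent on a smoothed version of it. They also point out that the flat parts of the surrogate are an obstacle. Their convergence rates require a known interval of prices, containing the optimum, on which the revenue is bounded away from zero. With features, such an interval would be needed for every feature vector.

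We show that the answer depends on the shape of the value distributions and on which bids are logged. Neither affects the known generalization bounds. For $\alpha$-strongly regular bidders, a class that includes all monotone hazard rate distributions, adding a small multiple of the absolute loss to $L_\gamma$ removes its bad local minima (Section 3). With at most $N$ bidders, this gives efficient algorithms that lose at most $\epsilon$ in revenue using $\mathrm{poly}(1/\alpha)\,\epsilon^{-O(N)}$ samples, in any dimension. If a random bid of each auction is logged, $N$ disappears from the bound (Section 4). Under the Learning with Errors (LWE) assumption, no efficient learner avoids the polynomial dependence on $1/\alpha$, or the exponent linear in $N$ when only the two highest bids are logged. This holds even for learners that return non-linear functions (Section 5).

Two of our tools come from the study of halfspaces with Massart noise. The term added to $L_\gamma$ was suggested by the leaky loss of Diakonikolas et al. (2019). Our reduction follows the plan of Diakonikolas et al. (2022), who start from LWE on the torus, mix different periods, and use polynomial features. We begin by describing the learning scenario (Section 2).

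## 2. Reserve price selection problem

Bids lie in $[0,1]$. We write $\mathbf b=(b^{(1)},b^{(2)})$ for the two highest bids, with $b^{(2)}=0$ if there is only one bidder. A reserve $r\in\mathbb R$ earns
$$\mathrm{Revenue}(r,\mathbf b)=b^{(2)}\,1_{r<b^{(2)}}+r\,1_{b^{(2)}\le r\le b^{(1)}}.$$
The expected loss of a function $h$ of the features is $\mathcal L(h)=-\mathbb E[\mathrm{Revenue}(h(\mathbf x),\mathbf b)]$. For a value distribution $F$, let $q(t)=F([t,\infty))$. A *monopoly price* of $F$ is a maximizer of $t\,q(t)$.

**Definition 1.** Let $\alpha\in[0,1]$. A distribution $F$ with support $[a,c]\subset[0,1]$, $c>0$, is *$\alpha$-regular* if the following hold. It consists of a positive density $f$ on $(a,c)$ and possibly an atom at $c$. Its virtual value $\phi(t)=t-q(t)/f(t)$ is such that $\phi(t)-\alpha t$ is non-decreasing on $(a,c)$.

The case $\alpha=0$ is the regularity of Myerson (1981), and $\alpha=1$ is the monotone hazard rate condition. Positive values of $\alpha$ give the strongly regular distributions of Cole and Roughgarden (2014).

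**Definition 2.** An *$(\alpha,N)$-market* with *reserve function* $h^*$ is a distribution of $(\mathbf x,\mathbf b)$ of the following form. Given $\mathbf x$, the bids are $n(\mathbf x)\in\{1,\dots,N\}$ independent draws from an $\alpha$-regular distribution $F_{\mathbf x}$ with monopoly price $h^*(\mathbf x)$. The market is *well specified* for a hypothesis set $H$ if $h^*\in H$.

The law of $\mathbf x$ is arbitrary. The maps $\mathbf x\mapsto F_{\mathbf x}$ and $\mathbf x\mapsto n(\mathbf x)$ are unknown and only assumed measurable.

For $n$ draws from $F$, the expected revenue of a reserve $r\ge 0$ is $R(r)=\int_r^\infty\mathbb P[b^{(2)}>t]\,dt+r\,\mathbb P[b^{(1)}\ge r]$. It vanishes beyond $c$ and is absolutely continuous on $[0,c]$, with
$$R'(r)=n(1-q(r))^{n-1}\big(q(r)-rf(r)\big).\tag{1}$$
Since $q-rf=-\phi f$ on $(a,c)$, a monopoly price maximizes $R$ for every $n$. Thus $h^*$ minimizes $\mathcal L$ over all measurable functions. We write $\mathcal L^*=\mathcal L(h^*)$.

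## 3. Learning guarantees

Let $\|h\|_1=\mathbb E|h(\mathbf x)|$. Although the revenue is discontinuous, it is enough to approximate $h^*$ in this norm and then lower the reserve slightly.

**Proposition 3.** *For any function $h$ and any $\epsilon\in(0,1]$,*
$$\mathcal L(h-\epsilon/2)\le\mathcal L^*+\frac\epsilon2+\frac3\epsilon\,\|h-h^*\|_1 .$$

**Proof.** For any bids, lowering the reserve by $t\ge0$ lowers the revenue by at most $t$. The points where $h-\epsilon/2\le h^*$ therefore contribute at most $\epsilon/2+\|h-h^*\|_1$ to the excess loss. By Markov's inequality, the other points have probability at most $2\|h-h^*\|_1/\epsilon$, and the excess loss at each is at most $1$. ∎

### 3.1 Surrogate loss

The surrogate of Mohri and Muñoz Medina (2016) is
$$L_\gamma(r,\mathbf b)=-b^{(2)}1_{r\le b^{(2)}}-r\,1_{b^{(2)}<r\le b^{(1)}}+\frac{r-(1+\gamma)b^{(1)}}{\gamma}\,1_{b^{(1)}<r\le(1+\gamma)b^{(1)}}.$$
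It has bad local minima even in well-specified markets. Suppose a single bidder always bids $1$, and that $\mathbf x=(1,0)$ with probability $2/3$ and $\mathbf x=(0,1)$ otherwise. The optimal weight vector is $(1,1)$. For any $\gamma\le1$, the vector $(1,4)$ is a local minimum of the expected surrogate and the best point on its ray, yet it loses a third of the revenue. The reason is that $L_\gamma$ is flat once the reserve is far from the bids.

We consider instead the *leaky* loss
$$\ell(r,\mathbf b)=L_\gamma(r,\mathbf b)+\lambda\,|r-b^{(1)}|,\qquad \mathcal L_\ell(h)=\mathbb E[\ell(h(\mathbf x),\mathbf b)].$$
The new term pulls the reserve toward the median of the highest bid, which may be far from $h^*$. We will see that whenever it pulls the wrong way, $L_\gamma$ pulls harder the right way, except near $h^*$. For $\alpha>0$ and a target accuracy $\epsilon\in(0,1]$, we set
$$\zeta=\frac{\epsilon^2}{48},\qquad\lambda=\frac{\alpha^2}{10}\Big(\frac\zeta2\Big)^{N},\qquad\gamma=\frac{\lambda\zeta}{16N^2}.\tag{2}$$

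**Theorem 4.** *In any $(\alpha,N)$-market, for every integrable $h$ and every $s\in(0,1)$,*
$$\mathcal L_\ell(h)-\mathcal L_\ell\big(h+s(h^*-h)\big)\ \ge\ \frac{\lambda s}{4}\Big(\|h-h^*\|_1-\frac{6\zeta}{1-s}\Big).$$
*In particular, if $H$ is convex and contains $h^*$, then every local minimizer $h$ of $\mathcal L_\ell$ over $H$ satisfies $\mathcal L(h-\epsilon/2)\le\mathcal L^*+\epsilon$.*

The proof rests on a lemma about the left derivative of $\ell$ in $r$, which is
$$\ell'(r,\mathbf b)=-1_{b^{(2)}<r\le b^{(1)}}+\frac1\gamma1_{b^{(1)}<r\le(1+\gamma)b^{(1)}}+\lambda\big(1-2\cdot1_{r\le b^{(1)}}\big).$$

**Lemma 5.** *Let $\mathbf b$ come from $n\le N$ independent draws from an $\alpha$-regular distribution with monopoly price $r^*$, and let $g(r)=\mathbb E[\ell'(r,\mathbf b)]$. Then, for all $r\in\mathbb R$,*
$$(r-r^*)\,g(r)\ \ge\ \frac\lambda4\big(|r-r^*|-6\zeta\big).$$

**Proof.** Let $\Delta=|r-r^*|$ and $\mu(t)=(1-\alpha)t+\alpha r^*$. The virtual value is negative on $(a,r^*)$ and positive on $(r^*,c)$. By $\alpha$-regularity, it is at most $\alpha(t-r^*)$ on the first interval and at least $\alpha(t-r^*)$ on the second. Since $f=0$ on $(0,a)$, this gives
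$$f/q\le1/\mu\ \text{ on }(0,r^*),\qquad f/q\ge1/\mu\ \text{ on }(r^*,c).\tag{3}$$
Define
$$p(t)=\mathbb P[b^{(2)}<t\le b^{(1)}],\qquad q_1(t)=\mathbb P[b^{(1)}\ge t],\qquad W=\mathbb P[b^{(1)}<r\le(1+\gamma)b^{(1)}].$$
Then $g(r)=W/\gamma-p(r)+\lambda(1-2q_1(r))$. On $(0,\infty)$ we have $p=nq(1-q)^{n-1}$ and $q_1=1-(1-q)^n$. For $r>0$ we also have $W=q_1(r_-)-q_1(r)$, where $r_-=r/(1+\gamma)$.

*Step 1: $0<r<r^*$.* By (3), the density of $b^{(1)}$ on $[r_-,r]$ is at most $p(t)/\mu(t)$. On that interval, $p(t)\le p(r)+W$ and $\mu(t)\ge\mu(r)/(1+\gamma)$. Integrating, and using $\mu(r)=r+\alpha\Delta\le1$, we obtain
$$W\le(p(r)+W)\,\frac{\gamma r}{\mu(r)}\le(p(r)+W)\,\gamma\,(1-\alpha\Delta).$$
Since $p(r)+W\le1$, it follows that $W\le\gamma$. Substituting this bound on the right gives
$$W/\gamma-p(r)\le-\alpha\Delta\,p(r)+\gamma.$$
The same inequality holds for $r\le0$, where $W=p(r)=0$.

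*Step 2: $r\ge(1+\gamma)r^*$.* We claim that
$$W/\gamma-p(r)\ge\alpha\Delta\,p(r)-4N^2\gamma.$$
This is clear if $q(r)=0$. Otherwise $r\le c\le 1$, and $r/\mu(r)\ge1+\alpha\Delta$. By (3), the hazard rate $f/q$ is at least $1/\mu(r)$ on $(r_-,r)$. Hence
$$q(r_-)\ge(1+y)\,q(r),\qquad\text{where } y=\frac{\gamma(1+\alpha\Delta)}{1+\gamma}\le2\gamma.$$
The map $q\mapsto1-(1-q)^n$ is increasing on $[0,1]$ and its second derivative is at least $-n^2$. Thus $W\ge y\,p(r)-n^2y^2/2$. Dividing by $\gamma$ gives $W/\gamma\ge(1+\alpha\Delta)p(r)-2\gamma-2N^2\gamma$, which proves the claim.

Since $4N^2\gamma\le\lambda/4$, the two steps show that for $r\notin[r^*,(1+\gamma)r^*)$,
$$\operatorname{sgn}(r-r^*)\,g(r)\ \ge\ \alpha\Delta\,p(r)-\frac\lambda4+\lambda\operatorname{sgn}(r-r^*)\big(1-2q_1(r)\big).\tag{4}$$

*Step 3: $\Delta\ge\zeta$.* Since $\zeta>\gamma$, inequality (4) applies, and it suffices to show that its right side is at least $\lambda/4$. This holds if its last term is at least $\lambda/2$. If not, one of two cases occurs.

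1. $r>r^*$ and $q_1(r)>1/4$. By (3), the hazard rate is at least $1$ on $(r^*,r)$, so $1-q(r)\ge1-e^{-\zeta}\ge\zeta/2$. Since $nq(r)\ge q_1(r)$, we get $\alpha\Delta\,p(r)\ge\frac{\alpha\zeta}4(\zeta/2)^{N-1}\ge 5\lambda$.

2. $r<r^*$ and $q_1(r)<3/4$. Then $r>0$ and $(1-q(r))^{n-1}>1/4$. On $(0,r^*)$ we have $\mu(t)\ge\max(t,\alpha r^*)$, so (3) gives $q(r)\ge\exp(-\int_0^{r^*}dt/\mu(t))\ge\alpha/e$. Hence $\alpha\Delta\,p(r)\ge\alpha^2\zeta/(4e)\ge3\lambda/2$.

In both cases the right side of (4) is at least $3\lambda/2-\lambda/4-\lambda=\lambda/4$.

*Step 4: $\Delta<\zeta$.* It suffices to show that $(r-r^*)g(r)\ge-5\lambda\zeta/4$. Outside $[r^*,(1+\gamma)r^*)$, this follows from (4). Inside, it follows from $0\le r-r^*\le\gamma$ and $g\ge-2$. ∎

**Proof (of Theorem 4).** Let $h_u=h+u(h^*-h)$, so that $h_u-h^*=(1-u)(h-h^*)$. Applying Lemma 5 conditionally on $\mathbf x$, we find
$$\mathcal L_\ell(h)-\mathcal L_\ell(h_s)=\int_0^s\frac{\mathbb E\big[\ell'(h_u(\mathbf x),\mathbf b)\,(h_u-h^*)(\mathbf x)\big]}{1-u}\,du\ \ge\ \frac\lambda4\int_0^s\Big(\|h-h^*\|_1-\frac{6\zeta}{1-u}\Big)du.$$
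This gives the first statement. If $h$ is a local minimizer, letting $s\to0$ shows that $\|h-h^*\|_1\le6\zeta$, and Proposition 3 concludes the proof. ∎

## 4. Algorithms

From now on, the features lie in the unit ball of a Hilbert space, and $H$ consists of the functions $h_{\mathbf w}(\mathbf x)=\mathbf w\cdot\mathbf x$ with $\|\mathbf w\|\le\Lambda$, where $\Lambda\ge1$. This includes kernel hypotheses. In this section, the sample $(\mathbf x_i,\mathbf b_i)_{i\le m}$ is drawn i.i.d. from a well-specified $(\alpha,N)$-market with $\alpha>0$ and $h^*=h_{\mathbf w^*}$. Let $G=2/\gamma$, so that $|\ell'|\le G$.

By Proposition 3 and (2), any estimate $\widehat{\mathbf w}$ with $\mathbb E\|h_{\widehat{\mathbf w}}-h^*\|_1\le8\zeta$ satisfies
$$\mathbb E\big[\mathcal L(h_{\widehat{\mathbf w}}-\epsilon/2)\big]\le\mathcal L^*+\epsilon.\tag{5}$$

### 4.1 Stochastic gradient algorithm

Let $\Pi$ be the projection onto the ball of radius $\Lambda$. The algorithm starts at $\mathbf w_1=0$, makes one pass over the sample with the update
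$$\mathbf w_{t+1}=\Pi\Big(\mathbf w_t-\frac{\Lambda}{G\sqrt m}\,\ell'(\mathbf w_t\cdot\mathbf x_t,\mathbf b_t)\,\mathbf x_t\Big),$$
and returns the average $\widehat{\mathbf w}$ of $\mathbf w_1,\dots,\mathbf w_m$.

**Theorem 6.** *The guarantee (5) holds as soon as*
$$m\ \ge\ \Big(\frac{4\Lambda}{\lambda\gamma\zeta}\Big)^2=O\Big(\Lambda^2\alpha^{-8}(10/\epsilon)^{8(N+1)}\Big).$$

**Proof.** Expanding $\|\mathbf w_{t+1}-\mathbf w^*\|^2$ and summing over $t$, as in Zinkevich (2003), gives
$$\sum_{t=1}^m\ell'(\mathbf w_t\cdot\mathbf x_t,\mathbf b_t)\,(\mathbf w_t-\mathbf w^*)\cdot\mathbf x_t\le\Lambda G\sqrt m.$$
This step does not use convexity. The vector $\mathbf w_t$ is independent of $(\mathbf x_t,\mathbf b_t)$. By Lemma 5, the $t$-th term thus has expectation at least $\frac\lambda4(\mathbb E\|h_{\mathbf w_t}-h^*\|_1-6\zeta)$. By convexity of the norm,
$$\mathbb E\|h_{\widehat{\mathbf w}}-h^*\|_1\le6\zeta+\frac{8\Lambda}{\lambda\gamma\sqrt m}\le8\zeta.\qquad ∎$$

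The dependence on $N$ can be removed by logging a different bid.

**Corollary 7.** *Suppose that, for each auction, the log contains the bid $b$ of a uniformly chosen bidder. Run the algorithm on the pairs $\mathbf b=(b,0)$, with $N=1$ in (2). Then (5) holds for the original auctions with $m=O(\Lambda^2\alpha^{-8}\epsilon^{-16})$, whatever the number of bidders.*

**Proof.** These pairs come from an $(\alpha,1)$-market with the same reserve function, so $\mathbb E\|h_{\widehat{\mathbf w}}-h^*\|_1\le8\zeta$. Now apply Proposition 3 in the original market. ∎

### 4.2 DC algorithm

The added term is convex, so the decomposition of Mohri and Muñoz Medina (2016) carries over. We have $\ell=u-v$ with
$$u(r,\mathbf b)=\max\Big(-r,\ \frac{r-(1+\gamma)b^{(1)}}\gamma\Big)+\lambda|r-b^{(1)}|,\qquad v(r,\mathbf b)=(b^{(2)}-r)_++\frac{(r-(1+\gamma)b^{(1)})_+}{\gamma}.$$
Both functions are convex and $G$-Lipschitz in $r$.

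When the two highest bids are nearly tied, kinks of $u$ and $v$ nearly coincide and the iteration can stall. To prevent this, we draw independent offsets $\xi_i$ uniformly from $[0,\sigma]$, with $\sigma=\lambda\gamma\zeta/24$, and define
$$U(\mathbf w)=\frac1m\sum_{i=1}^mu(\mathbf w\cdot\mathbf x_i+\xi_i,\mathbf b_i),\qquad V(\mathbf w)=\frac1m\sum_{i=1}^mv(\mathbf w\cdot\mathbf x_i+\xi_i,\mathbf b_i).$$
Starting from any $\mathbf w_0$ in the ball, the algorithm solves $T$ convex problems
$$\mathbf w_{t+1}\in\operatorname*{argmin}_{\|\mathbf w\|\le\Lambda}\ U(\mathbf w)-\delta V(\mathbf w_t)\cdot\mathbf w,$$
where $\delta V(\mathbf w_t)$ is any subgradient. It returns the iterate $\widehat{\mathbf w}=\mathbf w_t$, $t<T$, for which the decrease $D_t=(U-V)(\mathbf w_t)-(U-V)(\mathbf w_{t+1})$ is smallest.

**Theorem 8.** *If $\min(T,\sqrt m)\ge20(\Lambda/\sigma)^3$, then (5) holds for every starting point and every choice of subgradients.*

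**Proof.** Let $s=\sigma^2/(4\Lambda^2)$. For $\mathbf w$ in the ball, write $\mathbf d=\mathbf w^*-\mathbf w$ and define
$$\widehat\Psi(\mathbf w)=U(\mathbf w)-U(\mathbf w+s\mathbf d)+V(\mathbf w)-V(\mathbf w-s\mathbf d),\qquad\Psi(\mathbf w)=\mathbb E\big[\widehat\Psi(\mathbf w)\big].$$
We bound $\mathbb E[\Psi(\widehat{\mathbf w})]$ from above and $\Psi$ from below.

Take $\mathbf w=\mathbf w_t$. The point $\mathbf w+s\mathbf d$ is feasible in the problem defining $\mathbf w_{t+1}$. Using the convexity of $V$ twice, we get
$$D_t\ \ge\ U(\mathbf w)-U(\mathbf w+s\mathbf d)+s\,\delta V(\mathbf w)\cdot\mathbf d\ \ge\ \widehat\Psi(\mathbf w).$$
The $D_t$ sum to at most $2G\Lambda$, so $\widehat\Psi(\widehat{\mathbf w})\le2G\Lambda/T$.

Each summand of $\widehat\Psi$ is a $4G$-Lipschitz function of $\mathbf w\cdot\mathbf x_i$. By the contraction lemma (Mohri and Muñoz Medina, 2016, Appendix), composing with such functions multiplies the Rademacher complexity by at most $4G$. The Rademacher complexity of $H$ is at most $\Lambda/\sqrt m$. Symmetrization then gives $\mathbb E\sup_{\mathbf w}(\Psi-\widehat\Psi)(\mathbf w)\le8G\Lambda/\sqrt m$. Therefore
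$$\mathbb E[\Psi(\widehat{\mathbf w})]\le\frac{2G\Lambda}T+\frac{8G\Lambda}{\sqrt m}\le2G\sigma s.$$

After averaging over the offset, $u$ and $v$ have $(2G/\sigma)$-Lipschitz derivatives. Since $|\mathbf d\cdot\mathbf x|\le2\Lambda$, a Taylor expansion yields
$$\Psi(\mathbf w)\ \ge\ s\,\mathbb E\big[\ell'(h_{\mathbf w}(\mathbf x)+\xi,\mathbf b)\,(h_{\mathbf w}-h^*)(\mathbf x)\big]-\frac{8Gs^2\Lambda^2}{\sigma}.$$
The subtracted term equals $2G\sigma s$. By Lemma 5 at $r=h_{\mathbf w}(\mathbf x)+\xi$, the expectation is at least $\frac\lambda4(\|h_{\mathbf w}-h^*\|_1-6\zeta)-2G\sigma$. Combining the bounds gives
$$\frac\lambda4\big(\mathbb E\|h_{\widehat{\mathbf w}}-h^*\|_1-6\zeta\big)\le6G\sigma=\frac{\lambda\zeta}2,$$
that is, $\mathbb E\|h_{\widehat{\mathbf w}}-h^*\|_1\le8\zeta$. ∎

## 5. Hardness results

The bound of Theorem 6 deteriorates as $\alpha\to0$ and as $N$ grows. We now show that both effects are unavoidable for efficient algorithms. We use the following form of the LWE assumption of Regev (2009).

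**Assumption 9.** Let $\mathbf s'$ be uniform in $\{\pm1\}^{k-1}$. A *planted* sample is a pair $(\mathbf a',\ \mathbf s'\cdot\mathbf a'+e \bmod 1)$, where $\mathbf a'$ is uniform on $(\mathbb R/\mathbb Z)^{k-1}$ and $e$ is a centered Gaussian with standard deviation $k^{-C}$. For every constant $C$, no $\mathrm{poly}(k)$-time algorithm distinguishes independent planted samples with a common secret $\mathbf s'$ from uniform points of $(\mathbb R/\mathbb Z)^k$ with constant advantage.

Diakonikolas et al. (2022, Lemma 2.5) derive a stronger statement from the standard subexponential hardness of LWE, using reductions of Micciancio (2018) and Gupte et al. (2022). As in their work, we ignore the rounding of real numbers to polynomially many bits.

An *efficient learner* for a family of markets receives $\epsilon$ and $m$ examples $(\mathbf x_i,\mathbf b_i)$ with $\mathbf x_i\in\mathbb R^d$. It runs in time $\mathrm{poly}(m,d,1/\epsilon)$ and returns a polynomial-time computable function $h$, not necessarily linear. For every market in the family, it must achieve $\mathbb E[\mathcal L(h)]\le\mathcal L^*+\epsilon$.

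**Theorem 10.** *Suppose Assumption 9 holds, and consider well-specified markets with $\Lambda=2$ and $d\le1/\epsilon$.*

*(a) Fix an integer $j\ge3$ and let $\alpha=\epsilon^{j}$. No efficient learner for $(\alpha,1)$-markets uses $o(1/\alpha)$ examples. In particular, the reserve of a single regular bidder cannot be learned in polynomial time.*

*(b) Fix $N\ge26$. No efficient learner for $(1,N)$-markets uses $o(\epsilon^{-(N-1)/12})$ examples.*

The obstacle is purely computational. By the pseudo-dimension bound of Mohri and Muñoz Medina (2016), empirical revenue maximization learns all of these markets from $O(\epsilon^{-3}\log(1/\epsilon))$ examples.

Both parts follow from one lemma. Call an auction *admissible* if it has at most $N$ i.i.d. $\alpha$-regular bidders. A law of $\mathbf b$ is *$\tau$-compatible* with an interval $I$ if, for every $r\in I$, it is within total variation distance $\tau$ of the law of $\mathbf b$ in an admissible auction with monopoly price $r$. That auction is required to depend measurably on $r$. We write $R_P(r)$ for the expected revenue of $r$ under a law $P$.

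**Lemma 11.** *Suppose Assumption 9 holds, and let $J$ be a constant. Suppose that for every large $k$ we have efficiently samplable laws $P,Q_1,\dots,Q_J$ of $\mathbf b$ and efficiently computable numbers $\eta\in[-1,1]$, $\tau,\beta,\Gamma>0$, $K\ge1$ and $\bar r$, with $1/\beta,\,1/\Gamma,\,K\le\mathrm{poly}(k)$. Define*
$$I_{\rm near}=\tfrac12+\eta\,[0,\beta],\qquad I_{\rm far}=\tfrac12+\eta\,\Big[\frac1{4096k^4},\frac14\Big],$$
*and assume that:*

1. *$P$ is $\tau$-compatible with $I_{\rm near}$, and each $Q_i$ is $\tau$-compatible with $I_{\rm far}$;*
2. *$P=\sum_ic_iQ_i$ for some real coefficients with $|c_i|\le K$;*
3. *$\bar r\in I_{\rm far}$ and $R_P(1/2)\ge R_P(\bar r)+\Gamma$.*

*Let $\epsilon=\Gamma/(6400JKk^2)$. Then no efficient learner for well-specified $(\alpha,N)$-markets with $\Lambda=2$ and $d=k^2+2$ has a sample size $m\le\mathrm{poly}(k)$ such that $(m+\epsilon^{-2})\,\tau\to0$.*

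The proof is in Appendix A. Informally, the laws $Q_i$ say almost nothing about where the optimal reserve lies in $I_{\rm far}$. By condition 2, small changes in their proportions can mask the presence of auctions with law $P$, which need a reserve outside $I_{\rm far}$. Under LWE, the learner cannot find the features of those auctions.

### 5.1 Regular bidders

Here the $Q_i$ are equal-revenue distributions, whose revenue curves are flat.

**Proof (of Theorem 10(a)).** There is one bidder, so we identify a law of $\mathbf b$ with a value distribution. Take $\eta=1$ and $\delta=1/(4096k^4)$. Let $a_1=\frac12$ and $a_2=\frac12+\delta$, so that $I_{\rm far}=[a_2,\frac34]$. For $i=1,2$, let $Q_i$ have $q(t)=\min(1,a_i/t)$ on $(0,1]$. Thus $Q_i$ has hazard rate $1/t$ on $(a_i,1)$ and an atom at $1$.

Given $r\in I_{\rm far}$, replace this hazard rate by $1/((1-\alpha)t+\alpha r)$. The new distribution has virtual value $\alpha(t-r)$, so it is $\alpha$-regular with monopoly price $r$. The two hazard rates differ by at most $2\alpha$, on an interval of length at most $1/2$. Realizing both distributions as the first points of coupled Poisson processes, capped at $1$, shows that they are within total variation distance $\alpha$. So each $Q_i$ is $\alpha$-compatible with $I_{\rm far}$.

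Now define
$$P=\Big(1+\frac1{2\delta}\Big)Q_1-\frac1{2\delta}\,Q_2.$$
Its tail function is $1$ up to $a_1$, equals $(a_2-t)/(2\delta t)$ on $[a_1,a_2]$, and vanishes afterwards. So $P$ is a probability distribution on $[a_1,a_2]$, with density at most $2/\delta$ and virtual value $t^2/a_2$. This virtual value is positive and has slope at least $1$. Conditioning $P$ on $b\ge r$, for $r\in[a_1,a_2)$, therefore gives a $1$-regular distribution with monopoly price $r$. With $\beta=\alpha\delta/2$, the law $P$ is thus $\alpha$-compatible with $I_{\rm near}$.

Finally, $R_P(1/2)=1/2$ and $R_P(3/4)=0$. Lemma 11 applies with $J=2$, $\Gamma=1/2$, $K=1+1/(2\delta)$ and $\tau=\alpha$. It gives $\epsilon=\Theta(k^{-6})$, a value that does not depend on $\alpha$ or $\beta$. For $\alpha=\epsilon^j$ with $j\ge3$, and $m=o(1/\alpha)$, we have $(m+\epsilon^{-2})\tau\to0$.

The last statement follows because $j$ is arbitrary and every $\alpha$-regular distribution is regular. ∎

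### 5.2 Many bidders

With many bidders, the two highest bids rarely reach the bottom of the support, and we place the monopoly price there. The main point is then to write the law of an auction with two bidders as a signed combination of laws of auctions with $N$ bidders.

**Proof (of Theorem 10(b)).** Take $k\ge10$, $\eta=-1/k$, $\nu=1/(16384k^5)$ and $t_0=\frac12-2\nu$. Then $I_{\rm far}=[\frac12-\frac1{4k},\frac12-4\nu]$, and we let $\bar r$ be its left endpoint. We use three distributions.

- $A$ has density $2(t_0+\nu-t)/\nu^2$ on $[t_0,t_0+\nu]$.
- $B$ has density $1$ on $[t_0+\nu,\frac12)$ and density $(1-\nu)/\nu$ on $[\frac12,\frac12+\nu]$.
- For $r\in I_{\rm far}$, $C_r$ spreads mass $1/k$ uniformly on $[r,t_0)$ and has density $2(1-\frac1k)(t-t_0)/(9\nu^2)$ on $[t_0,\frac12+\nu]$.

A distribution whose density is non-decreasing on its support is $1$-regular, since $q/f$ is then non-increasing.

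Let $P$ be the law of $\mathbf b$ for two draws from $B$. The distribution $B$ is $1$-regular, and its virtual value changes sign at the jump of its density. The same holds after a translation by $r-\frac12$ with $r\in I_{\rm near}$, and the monopoly price is then $r$. The translation moves $B$ by at most $\beta/\nu$ in total variation. So $P$ is $(2\beta/\nu)$-compatible with $I_{\rm near}$. Moreover, by (1),
$$R_P(\tfrac12)-R_P(\bar r)\ \ge\ \int_0^\nu2u\,\big(1-u-\tfrac12\big)\,du\ \ge\ \frac{\nu^2}4=:\Gamma.$$

For $\theta=(\theta_1,\theta_2)\in[\frac1{40},\frac1{20}]^2$, let $\theta_0=1-\theta_1-\theta_2\ge0.9$ and
$$F_{r,\theta}=\theta_0\,C_r+\theta_1A+\theta_2B.$$
We check that the density of $F_{r,\theta}$ is non-decreasing on its support.

- On $[r,t_0)$, it is a constant between $3.6$ and $1/(2k\nu)$.
- At $t_0$, it takes the value $2\theta_1/\nu\ge1/(20\nu)\ge1/(2k\nu)$.
- On $[t_0,t_0+\nu]$, its slope is $\frac2{\nu^2}\big(\theta_0(1-\frac1k)/9-\theta_1\big)>0$.
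- From $t_0+\nu$ on, the density of $A$ is zero and those of $B$ and $C_r$ are non-decreasing.

Thus $F_{r,\theta}$ is $1$-regular. Its virtual value is at least $r-1/3.6>0$, so its monopoly price is $r$.

Let $Q_\theta$ be the law of $\mathbf b$ for $N$ draws from $F_{\bar r,\theta}$. The distributions $F_{r,\theta}$ and $F_{\bar r,\theta}$ agree on $[t_0,1]$. They can be coupled so that the two highest bids differ only if at least $N-1$ draws fall below $t_0$. Hence $Q_\theta$ is $\tau$-compatible with $I_{\rm far}$ for $\tau=Nk^{1-N}$. We set $\beta=\tau\nu/2$, which establishes conditions 1 and 3.

It remains to verify condition 2. Let $M_{i_0i_1i_2}$ be the law of $\mathbf b$ for $i_0$ draws from $C_{\bar r}$, $i_1$ draws from $A$ and $i_2$ draws from $B$. Then
$$Q_\theta=\sum_{i_0+i_1+i_2=N}\binom{N}{i_0,i_1,i_2}\,\theta_0^{i_0}\theta_1^{i_1}\theta_2^{i_2}\ M_{i_0i_1i_2}.$$
The coefficients are linearly independent polynomials of degree at most $N$ in $(\theta_1,\theta_2)$. They remain independent when restricted to a fixed $(N+1)\times(N+1)$ grid in $[\frac1{40},\frac1{20}]^2$. So each $M_{i_0i_1i_2}$ is a linear combination of the $J=(N+1)^2$ laws $Q_\theta$ with $\theta$ on the grid, with coefficients depending only on $N$. Since $A$ lies entirely below $B$, we have $M_{0,N-2,2}=P$.

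Lemma 11 thus applies with constant $J$ and $K$, and gives $\epsilon=\Theta(k^{-12})$. If $m=o(\epsilon^{-(N-1)/12})$, then $m\tau\to0$. Since $N\ge26$, we also have $\epsilon^{-2}\tau\to0$. ∎

## 6. Conclusion

A linear optimal reserve can be learned in polynomial time without a convex surrogate, provided that bidders are strongly regular and that either their number is bounded or a random bid is logged. Under LWE, neither proviso can simply be dropped. The distinction between regular and strongly regular bidders is therefore a computational one, and bids that never affect the revenue can make it much easier to optimize.

We have not optimized the exponents, which are far too large to serve as practical sample sizes. The construction for Theorem 10(b) uses the fact that the number of bidders varies and is not recorded. We do not know whether recording it, along with the two highest bids, allows an exponent independent of $N$.

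## References

M. Biggs. Convex surrogate loss functions for contextual pricing with transaction data. arXiv:2202.10944, 2022.

R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

L. Croissant, M. Abeille, and C. Calauzènes. Real-time optimisation for online learning in auctions. *ICML*, 2020.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

N. Golrezaei, P. Jaillet, and J. C. N. Liang. Incentive-aware contextual pricing with non-parametric market noise. arXiv:1911.03508, 2019.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

J. Huchette, H. Lu, H. Esfandiari, and V. Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. *NeurIPS*, 2020.

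J. S. Huh and K. Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842, 2025.

A. Liu, R. Paes Leme, and J. Schneider. Myersonian regression. *NeurIPS*, 2020.

D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14, 2018.

M. Mohri and A. Muñoz Medina. Learning algorithms for second-price auctions with reserve. *JMLR*, 17, 2016. arXiv:1310.5665.

A. Muñoz Medina and S. Vassilvitskii. Revenue optimization with approximate bid predictions. *NeurIPS*, 2017.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

W. Shen, S. Lahaie, and R. Paes Leme. Learning to clear the market. *ICML*, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

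## Appendix A. Reduction lemma

**Proof (of Lemma 11).** We turn a learner into a distinguisher for Assumption 9. Decreasing $\beta$ preserves the hypotheses, so we may take $\beta=k^{-C}$ with $C\ge2$. We use LWE noise of standard deviation $\beta/k$. Define
$$Q=\frac1J\sum_iQ_i,\qquad\kappa=\frac1{2JK},\qquad\pi=\frac\kappa{8k},\qquad\vartheta=\frac1{32k}.$$
For $\omega\in[0,\kappa]$, the weights $(1-\omega)/J+\omega c_i$ are non-negative. By condition 2,
$$(1-\omega)Q+\omega P\ \text{ is a mixture of }Q_1,\dots,Q_J\quad\text{for all }\omega\in[0,\kappa].\tag{6}$$

*The distinguisher.* Each input point $\mathbf a\in[-\frac12,\frac12)^k$ is turned into an example as follows.

1. Draw $Y\in\{0,1\}$ with $\mathbb P[Y=1]=\pi$. If $Y=0$, add an independent uniform element of $[\vartheta,1-\vartheta]$ to the last coordinate of $\mathbf a$, modulo $1$.
2. Let $\rho=2\|\mathbf a\|_\infty$ and $\mathbf z=\mathbf a/\rho$. Draw a tag $\xi$ uniformly from $2^{-k}\{1,\dots,2^k\}$.
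3. Let $\mathbf x=(\frac12,\ \frac\xi2,\ \frac1k\mathbf z\otimes\mathbf z)$, which has norm at most $1$. Draw $\mathbf b$ from $P$ if $Y=1$, and from $Q$ if $Y=0$.

We run the learner on $m$ examples to obtain $\widehat h$, and draw $m'=\lceil\epsilon^{-2}\rceil$ further test examples. For a function $h$, let $S(h)$ be the test average of $\mathrm{Revenue}(h(\mathbf x),\mathbf b)-\mathrm{Revenue}(\bar r,\mathbf b)$. We answer "planted" if $S(\widehat h)\ge50\epsilon$. By Chebyshev's inequality, an average of $m'$ i.i.d. variables in $[-1,1]$ is within $10\epsilon$ of its mean with probability at least $0.99$.

*Uniform inputs.* Here $\mathbf x$ is independent of $\mathbf b$, and by (6) the law of $\mathbf b$ is a mixture of the $Q_i$. Condition 1 gives $R_{Q_i}(r)\le R_{Q_i}(\bar r)+2\tau$ for all $r$. So, given $\widehat h$, the mean of $S(\widehat h)$ is at most $2\tau\le\epsilon$. We answer "planted" with probability at most $0.01$.

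*Planted inputs: the law of one example.* Fix the secret and let $\mathbf s=(\mathbf s',-1)$. We first truncate the noise to $[-\beta,\beta]$. Given $Y=y$, the point $\mathbf a$ after step 1 then has density $g_y(\mathbf s\cdot\mathbf a)$, where $g_y$ is even, $1$-periodic, and has integral $1$ over a period. The function $g_1$ vanishes at distance more than $\beta$ from $\mathbb Z$. The function $g_0$ vanishes within distance $\vartheta/2$ of $\mathbb Z$, and is at least $1$ at distance $2\vartheta$ or more.

We also condition on $\rho\ge\frac12$, an event that fails with probability at most $2^{1-k}$ for each value of $Y$. Call the resulting law of an example $\widetilde D$. It is within total variation distance $2^{-\Omega(k)}$ of the true law.

For a uniform point of the cube, $\rho$ is independent of $\mathbf z$ and has density $k\rho^{k-1}$. Let $t=\mathbf s\cdot\mathbf z$. With respect to that law of $\mathbf z$, the joint density of $(Y,\mathbf z)$ under $\widetilde D$ is therefore proportional to $\pi\,\Phi_1(t)$ for $Y=1$ and to $(1-\pi)\,\Phi_0(t)$ for $Y=0$, where
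$$\Phi_y(t)=\int_{1/2}^1k\rho^{k-1}g_y(\rho t)\,d\rho .$$
These functions are even. We have $\Phi_0(t)=0$ for $|t|<\vartheta/2$, and $\Phi_1(t)=0$ for $2\beta<|t|\le\frac12$. For $|t|>\frac12$, the interval $[0,|t|]$ is covered by at most $2|t|$ periods, so
$$\Phi_1(t)\le2k,\qquad\Phi_0(t)\ge1-2^{-k}-8k\vartheta\ge\tfrac12.$$
Since $|t|\le k/2$, almost every $\mathbf x$ is of one of two kinds.

- *Near:* $|t|\le2\beta$. Then $Y=1$, and the conditional law of $\mathbf b$ is $P$.
- *Far:* $\vartheta/2\le|t|\le k/2$. Then $\mathbb P[Y=1\mid\mathbf x]\le8k\pi=\kappa$, and by (6) the conditional law of $\mathbf b$ is a mixture of the $Q_i$.

Let $\mathbf w^*=(1,\ 0,\ \frac\eta k\,\mathbf s\otimes\mathbf s)$, which has norm at most $2$. The value $h^*(\mathbf x)=\mathbf w^*\cdot\mathbf x=\frac12+\eta\,t^2/k^2$ lies in $I_{\rm near}$ at near points and in $I_{\rm far}$ at far points.

Next, we bound the probability of a near point from below. The variable $\mathbf s'\cdot\mathbf a'$ has a symmetric unimodal density on an interval of length $k-1$. Hence $|\mathbf s'\cdot\mathbf a'|\le\frac14$ with probability at least $1/(2k)$. If also $Y=1$, then $|\mathbf s\cdot\mathbf a|\le\frac34$ and $\mathbf s\cdot\mathbf a$ is within $\beta$ of an integer, so $|\mathbf s\cdot\mathbf a|\le\beta$. When $\rho\ge\frac12$, the point is then near. For large $k$, near points thus have probability at least $\pi/(4k)$.

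Let $h_0$ equal $\frac12$ at near points and $\bar r$ elsewhere. By condition 3, the mean of $S(h_0)$ under $\widetilde D$ is at least $\Gamma\pi/(4k)=100\epsilon$. Hence, for examples drawn from $\widetilde D$,
$$\mathbb P\big[S(h_0)\ge90\epsilon\big]\ge0.99.\tag{7}$$

*Planted inputs: passing to a market.* At each $\mathbf x$, use condition 1 to replace each component $P$ or $Q_i$ by the law of an admissible auction with monopoly price $h^*(\mathbf x)$. This changes the law of an example by at most $\tau$.

The conditional laws are still mixtures, and we use the tag to select one component. Draw an independent uniform number $\chi(\xi)\in[0,1]$ for every possible tag. At $\mathbf x$, partition $[0,1]$ into intervals whose lengths are the mixture weights, and keep the component whose interval contains $\chi(\xi)$. For every fixed $\chi$, this defines a well-specified $(\alpha,N)$-market $D_\chi$ with reserve function $h^*$.

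If the $m+m'$ tags are distinct, a random $\chi$ selects the components independently and with the correct probabilities. The sample from $D_\chi$, averaged over $\chi$, is therefore within total variation distance
$$(m+m')\big(\tau+2^{-\Omega(k)}\big)+(m+m')^2\,2^{-k}=o(1)$$
of both a sample from $\widetilde D$ and the sample built by the distinguisher.

In each market $D_\chi$, the learner's guarantee and Markov's inequality give $\mathcal L(\widehat h)\le\mathcal L^*+30\epsilon\le\mathcal L(h_0)+30\epsilon$ with probability at least $29/30$. Hence, for examples drawn from $D_\chi$,
$$\mathbb P\big[S(\widehat h)\ge S(h_0)-40\epsilon\big]\ge0.95.\tag{8}$$
The events in (7) and (8) do not depend on $\chi$, so both bounds hold for the distinguisher's sample up to $o(1)$. For large $k$, it therefore answers "planted" with probability at least $0.9$. It runs in time $\mathrm{poly}(k)$, which contradicts Assumption 9. ∎
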